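# Iterated Elastic Calibration and the Minimax Risk of Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a $d_1\times d_2$ matrix of rank $r$ and coherence $\mu$ from $n$ randomly located entries with noise level $\sigma$. Let $d=d_1+d_2$. Sun and Zhang proved that their calibrated spectrum elastic net has mean squared error $O(\sigma^2rd(\log d)/n)$ when $n$ is of order $r^2d\log d$, under further conditions on coherence, spikiness and the singular values. We replace their Frobenius penalty by a squared factorization norm and repeat a calibration step on fresh batches of data. For matrices with entries bounded by $a$, the resulting risk is at most a constant times $(\sigma^2+a^2e^{-cn/(\mu rd)})rd/n$. This bound has no logarithmic factor and needs no condition on the sample size, noise level, aspect ratio or singular values. We prove a minimax lower bound of the same form. Consequently, the sample size needed for a risk proportional to the noise variance is of exact order $\mu rd\log(a/\sigma)$, which can lie below the threshold for exact recovery.

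## 1 Introduction

An unknown matrix $\Theta\in\mathbb R^{d_1\times d_2}$ is observed through iid pairs $(\omega_i,y_i)$ with
$$
y_i=\Theta_{\omega_i}+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$
where $\omega_i$ is uniform on $\Omega^*=\{1,\dots,d_1\}\times\{1,\dots,d_2\}$. We assume $\mathbb E(\varepsilon_i\mid\omega_i)=0$ and $\mathbb E(e^{|\varepsilon_i|/(2\sigma)}\mid\omega_i)\le2$, with $\varepsilon_i=0$ if $\sigma=0$. This includes $N(0,\sigma^2)$ errors. Put $d=d_1+d_2$ and $\pi_0=n/(d_1d_2)$. For an integer $r\ge1$ and $\mu\ge1$, let $\mathscr M(r,\mu)$ be the set of matrices of rank at most $r$ whose compact SVD $UDV^\top$ satisfies
$$
\max_j(UU^\top)_{jj}\le\mu r/d_1,\qquad \max_k(VV^\top)_{kk}\le\mu r/d_2 .
$$

Without noise, nuclear norm minimization [2] recovers such a matrix exactly from sufficiently many entries. After successive improvements, including [3, 9, 5], it was shown in [11, 24] that $n\asymp\mu rd\log d$ suffices. This order is necessary [3].

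With noise, the known bounds are of two kinds. Those of the first kind [15, 20] assume $\|\Theta\|_\infty\le a$ and give a mean squared error of order $\max(\sigma^2,a^2)rd(\log d)/n$. The logarithm was later removed [14, 19]. These bounds need few observations, but they stop improving once $\sigma$ falls below $a$.

Bounds of the second kind are proportional to $\sigma^2$. Following [13], Sun and Zhang [23, Theorem 3] obtained one for the calibrated spectrum elastic net (E-net), a rescaled least squares estimator with nuclear and squared Frobenius penalties. For Gaussian errors they proved
$$
\|\widehat\Theta-\Theta\|_{(F)}^2/(d_1d_2)\le32\sigma^2rd(\log d)/n \tag{2}
$$
with probability at least $1-d^{-2}$, provided that
$$
n\ge C\max\big\{\mu^2r^2,\ (\mu_1+r)\mu_1r,\ (\alpha_{sp}^{4/3}\vee\kappa_*^4)r^2\big\}\,d\log d. \tag{3}
$$
Here $\mu_1$ is the joint coherence, $\alpha_{sp}$ is the spikiness and $\kappa_*$ is an averaged condition number of $\Theta$. Later results such as [4] remove the logarithm in (2). They also require more observations than exact recovery does.

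The aim of this paper is to determine the best possible error for every $n$ and $\sigma$. Over the matrices in $\mathscr M(r,\mu)$ with $\|\Theta\|_\infty\le a$, we show that the minimax mean squared error is
$$
\min\Big\{a^2,\ \big(\sigma^2+a^2e^{-cn/(\mu rd)}\big)\frac{rd}{n}\Big\}, \tag{4}
$$
up to numerical constants in front and in the exponent. The two kinds of bounds describe the two ends of (4), and the passage between them is governed by $\log(a/\sigma)$ rather than $\log d$. We also obtain (2), up to its constant, with (3) replaced by $n\ge C\mu rd\log d$.

Our estimator modifies the E-net and is computed by semidefinite programming. We do not claim that the original E-net attains (4), and we have not optimized the constants.

Section 2 describes the algorithm and states its contraction property. Section 3 gives the upper and lower bounds and compares them with earlier ones. Sections 4 and 5 contain the proofs.

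We write $\|\cdot\|_{(N)}$, $\|\cdot\|_{(S)}$ and $\|\cdot\|_{(F)}$ for the nuclear, spectral and Frobenius norms. The largest absolute entry of $A$ is $\|A\|_\infty$, and the largest Euclidean norm of a row is $\|A\|_{2,\infty}$. The inner product is $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $E_\omega$ is the unit matrix at $\omega$. The letters $C$ and $c$ denote positive numerical constants that may change from line to line.

## 2 An algorithm for iterated elastic regularization

Define
$$
\|H\|_{(R)}=\min_{H=AB}\|A\|_{2,\infty}\|B\|_{(F)},\qquad 
\|H\|_{(mix)}=\max\{\|H\|_{(R)},\|H^\top\|_{(R)}\}.
$$
The first is the mixed norm used in [18], and it belongs to the family of local max norms of [7]. Passing to Gram matrices gives
$$
\|H\|_{(R)}^2=\min\Big\{\operatorname{tr}X_2:\ \begin{pmatrix}X_1&H\\H^\top&X_2\end{pmatrix}\succeq0,\ \max_j(X_1)_{jj}\le1\Big\},
$$
so both are norms with semidefinite representations. Optimal factorizations show that, for any matrix $O$ and any diagonal matrix $D$,
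$$
\|HO\|_{(R)}\le\|H\|_{(R)}\|O\|_{(S)},\qquad \|DH\|_{(N)}\le\|D\|_{(F)}\|H\|_{(R)}. \tag{5}
$$
The column norms of the factors $B$ for $H^\top$ and $H$ give vectors $\alpha,\beta$ with
$$
|H_{jk}|\le\min(\alpha_j,\beta_k),\qquad \|\alpha\|_2\vee\|\beta\|_2\le\|H\|_{(mix)}. \tag{6}
$$

Our elastic thresholding operator is
$$
S(W;\lambda_1,\lambda_2)=\arg\min_G\Big\{\|G-W\|_{(F)}^2/2+\lambda_1\|G\|_{(N)}+\lambda_2\|G\|_{(mix)}^2\Big\}.
$$
The M-step of [23] has the same form with a Frobenius penalty, which shrinks all matrices by the same factor. The mixed norm is more selective. It equals the Frobenius norm on a single spike, whereas $\|G\|_{(mix)}^2\le\mu r\|G\|_{(F)}^2/(d_1\wedge d_2)$ on $\mathscr M(r,\mu)$.

**Lemma 1.** *Let $\operatorname{rank}(G)\le r$, $\lambda_2>0$ and $\lambda_1,\zeta,\zeta'\ge0$. Suppose that for all $H$,*
$$
\langle W-G,H\rangle\le\lambda_1\|H\|_{(N)}+\zeta\|H\|_{(mix)}+\zeta'\|H\|_{(F)} .
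$$
*Then*
$$
\|S(W;\lambda_1,\lambda_2)-G\|_{(F)}^2\le16r\lambda_1^2+2\zeta'^2+\zeta^2/\lambda_2+4\lambda_2\|G\|_{(mix)}^2 .
$$

The algorithm improves a current estimate $M$ with a batch of $m$ new observations. Its parameters are
$$
p=m/(d_1d_2),\qquad\lambda_1=c_0\sigma\sqrt{d/p},\qquad\lambda_2=c_0/p,\qquad\nu=p/c_0^2, \tag{7}
$$
where $c_0\ge1$ is a large numerical constant. They involve neither $r$ nor $\mu$.

**Algorithm 1.** Given $M$ and the batch, perform the following steps.

- *Subspace step.* Compute
$$
P\in\arg\min\big\{\|(I-P)M\|_{(F)}^2+\lambda_1^2\|P\|_{(F)}^2:\ 0\preceq P\preceq I,\ \max_jP_{jj}\le\nu\big\},
$$
taking the minimizer of least Frobenius norm in case of ties. Compute $Q$ in the same way from $M^\top$. Put $\mathcal LH=(I-P)H(I-Q)$ and $\mathcal TH=H-\mathcal LH$.
- *Imputation step.* Compute $W=M+p^{-1}\sum_{i\le m}(y_i-M_{\omega_i})E_{\omega_i}$.
- *Calibration step.* Return $M^+=\mathcal TW+S(\mathcal LW;\lambda_1,\lambda_2)$.

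The matrices $P$ and $Q$ are incoherent substitutes for the projections onto the singular spaces of $M$. The part $\mathcal TW$ is left unshrunk, which corrects the bias of earlier steps.

**Theorem 1.** *There is a numerical choice of $c_0$ with the following property. Let $\Theta$ and $M$ be arbitrary deterministic matrices, and let $\Theta^\circ\in\mathscr M(r,\mu)$. If $m\ge c_0^2\mu rd$, then*
$$
\mathbb E\|M^+-\Theta\|_{(F)}^2\le\frac{\|M-\Theta\|_{(F)}^2}{500}+\frac{C\sigma^2rd}{p}+C\|\Theta-\Theta^\circ\|_{(F)}^2 .
$$

Geometric error reduction with fresh batches is familiar from [9, 10, 12]. The point of Theorem 1 is that a batch of order $\mu rd$ suffices, with no assumption at all on $M$.

## 3 Upper and lower bounds on estimation accuracy

Given an initial matrix $M_0$ and an integer $K\ge1$, apply Algorithm 1 successively to disjoint batches of sizes
$$
m_k=\big\lfloor (n/2)(K^{-1}+2^{k-K-1})\big\rfloor,\qquad k=1,\dots,K. \tag{8}
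$$
These sizes sum to at most $n$. Call the iterates $M_1,\dots,M_K$, and set $\widehat\Theta=M_K$. For $K=0$, set $\widehat\Theta=M_0$.

One may always start from $M_0=0$. When a bound $\|\Theta\|_\infty\le a$ is known, a better start is
$$
M_0=S\Big(p^{-1}\sum_{i\le m}y_iE_{\omega_i};\ c_0(\sigma+a)\sqrt{d/p},\ c_0/p\Big),\qquad m=\lceil n/2\rceil,\quad p=\frac m{d_1d_2}. \tag{9}
$$
The iteration is then run on the remaining observations, with $\lfloor n/2\rfloor$ in place of $n$ in (8).

**Theorem 2.** *Let $C_1=12c_0^2$, and let $K\ge0$ be an integer with $n\ge C_1K\mu rd$.*

*(i) For every matrix $\Theta$ and every deterministic $M_0$,*
$$
\mathbb E\|\widehat\Theta-\Theta\|_{(F)}^2\le\frac{C\sigma^2rd}{\pi_0}+e^{-K}\|M_0-\Theta\|_{(F)}^2+C\inf_{\Theta^\circ\in\mathscr M(r,\mu)}\|\Theta-\Theta^\circ\|_{(F)}^2 .
$$

*(ii) If $\Theta\in\mathscr M(r,\mu)$, $\|\Theta\|_\infty\le a$ and $M_0$ is given by (9), then*
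$$
\mathbb E\|\widehat\Theta-\Theta\|_{(F)}^2/(d_1d_2)\le C(\sigma^2+e^{-K}a^2)\,rd/n .
$$

For $0<\sigma<a$, take $K=\lceil2\log(a/\sigma)\rceil$. The estimator then uses only $\sigma$ and $a$, and its mean squared error is at most $C\sigma^2rd/n$ as soon as
$$
n\ge C\mu rd\log(ea/\sigma). \tag{10}
$$

The next theorem shows that both parts of Theorem 2 are optimal. Let $R_\infty$ be the minimax value of $\mathbb E\|\widehat\Theta-\Theta\|_{(F)}^2/(d_1d_2)$, over all estimators, on the class $\{\Theta\in\mathscr M(r,\mu):\|\Theta\|_\infty\le a\}$. Define $R_F$ in the same way with the constraint $\|\Theta\|_{(F)}^2\le a^2d_1d_2$. Put
$$
\psi_\infty(t)=\min\Big\{a^2,\big(\sigma^2+a^2e^{-tn/(\mu rd)}\big)\frac{rd}n\Big\},\qquad
\psi_F(t)=\min\Big\{a^2,\frac{\sigma^2rd}n+a^2e^{-tn/(\mu rd)}\Big\}.
$$

**Theorem 3.** *Let the errors be $N(0,\sigma^2)$ and independent of the $\omega_i$. Suppose $4\le\mu\le(d_1\wedge d_2)/r$. Then, for all $n\ge1$, $\sigma\ge0$ and $a>0$,*
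$$
c\,\psi_\infty(8)\le R_\infty\le C\psi_\infty(1/C_1),\qquad c\,\psi_F(8)\le R_F\le C\psi_F(1/C_1).
$$
*The upper bounds hold for every $\mu\ge1$.*

In particular, if $n\ge rd$ and $R_\infty\le C'\sigma^2rd/n$, then $n\ge(\mu rd/8)\log\{ca^2/(C'\sigma^2)\}$. Thus (10) is necessary in order when $a/\sigma$ is large.

The exponential term comes from parts of rows that receive no observation. When $n\gg\mu rd\log d$, such parts occur only on a rare event. The following theorem gives the corresponding bounds in probability. Run the iteration with $K$ batches of equal size $\lfloor n/K\rfloor$. As in the median selection of [21], let $\widetilde\Theta$ be the iterate among $M_1,\dots,M_K$ that is the center of the smallest Frobenius ball containing more than half of these iterates.

**Theorem 4.** *Let $\Theta\in\mathscr M(r,\mu)$.*

*(i) If $K\ge1$, $n\ge C_1K\mu rd$ and $M_0$ is deterministic, then with probability at least $1-e^{-K}$,*
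$$
\|\widetilde\Theta-\Theta\|_{(F)}^2\le CK\sigma^2rd/\pi_0+9e^{-K}\|M_0-\Theta\|_{(F)}^2 .
$$

*(ii) Let $M_0$ minimize the nuclear norm among matrices that match the entrywise sample means of the first $\lceil n/2\rceil$ observations. Compute $\widetilde\Theta$ from the other observations with $K=\lceil8\log d\rceil$. If $n\ge C\mu rd\log d$, then for every $\sigma\ge0$, with probability at least $1-d^{-2}$,*
$$
\|\widetilde\Theta-\Theta\|_{(F)}^2/(d_1d_2)\le C\sigma^2rd(\log d)/n .
$$

Part (ii) uses the dual certificate of [24]. Our other results do not depend on any exact recovery theorem.

The main tool is the next lemma. At the sample sizes considered here, the spectral norm of the sampling error can be inflated by a few rows and columns. The dual of the mixed norm, in contrast, is controlled by the total variance alone.

**Lemma 2.** *Let $(\omega_i,\xi_i)$, $i\le m$, be iid with $\omega_i$ uniform on $\Omega^*$ and $\mathbb E\xi_1^2<\infty$. Put $p=m/(d_1d_2)$ and $Z=p^{-1}\sum_i\{\xi_iE_{\omega_i}-\mathbb E(\xi_iE_{\omega_i})\}$.*

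*(i) The variable $\zeta_1=\max\{\langle Z,H\rangle:\|H\|_{(mix)}\le1\}$ satisfies $\mathbb E\zeta_1^2\le Cd_1d_2\,\mathbb E\xi_1^2/p$.*

*(ii) If $\mathbb E(e^{|\xi_1|/\tau}\mid\omega_1)\le2$, there is a variable $\zeta_2\ge0$ with $\mathbb E\zeta_2^2\le C\tau^2d/p$ such that, for all $H$,*
$$
\langle Z,H\rangle\le C\tau\sqrt{d/p}\,\|H\|_{(N)}+C\tau(\sqrt d/p)\|H\|_{(mix)}+\zeta_2\|H\|_{(F)} .
$$

The use of $\ell_\infty\to\ell_2$ norms and Grothendieck factorization to isolate exceptional rows comes from [16, 22]. The dyadic argument for (ii) is in the style of [6].

Relative to [23], Theorem 4(ii) reduces $\mu^2r^2$ to $\mu r$ and removes $\mu_1$, $\alpha_{sp}$ and $\kappa_*$ from (3), at the cost of an unspecified constant in place of 32. For the expected error, Theorem 2 also removes the logarithm from (2) and replaces $\log d$ in the sample size by $\log(ea/\sigma)$. For example, if $a/\sigma$ is a power of $\log d$, then $n\asymp\mu rd\log\log d$ suffices.

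Relative to [4], which treats square matrices of condition number $\kappa$ and requires $n\gtrsim\kappa^4\mu^2r^2d\log^3d$, condition (10) is linear in $\mu r$ and free of $\kappa$. We also do not need the noise to be small compared with the least nonzero singular value. The entrywise bounds of [4] have no counterpart here.

Relative to [15, 20, 14, 19], Theorem 2(ii) with $K=0$ gives their rate for uniform sampling, without a logarithm and for every $n$. Larger $K$ makes the $a^2$ term decay exponentially. The dependence of the minimax rate on $a$ and $\sigma$ is raised as a question in [19]. Our upper bounds use only that the diagonals of $UU^\top$ and $VV^\top$ are at most $\mu r/(d_1\wedge d_2)$. Hence Theorem 3 with $\mu=(d_1\wedge d_2)/r\ge4$ also describes the minimax risk over all bounded matrices of rank at most $r$.

In the noiseless case, [8] obtains relative error $\epsilon$ from $O(d\log^2(1/\epsilon))$ entries when the rank, coherence and condition number are bounded. Theorem 2(i) obtains it in mean square from $O(\mu rd\log(1/\epsilon))$ entries without these restrictions, although the algorithm of [8] is much faster.

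## 4 Proof of Theorem 1

We first prove the two lemmas. We use Grothendieck's inequality: for any real matrix $X$ and any vectors $u_j,v_k$ in the Euclidean unit ball,
$$
\sum_{j,k}X_{jk}\langle u_j,v_k\rangle\le2\max_{x_j,z_k\in\{\pm1\}}x^\top Xz .
$$

**Proof of Lemma 1.** Let $\widehat G=S(W;\lambda_1,\lambda_2)$ and $H=\widehat G-G$. Since $W-\widehat G$ is a subgradient of the penalty at $\widehat G$,
$$
\|H\|_{(F)}^2\le\langle W-G,H\rangle+\lambda_1\big(\|G\|_{(N)}-\|\widehat G\|_{(N)}\big)+\lambda_2\big(\|G\|_{(mix)}^2-\|\widehat G\|_{(mix)}^2\big).
$$
Let $U,V$ hold the singular vectors of $G$, and put $H^\perp=(I-UU^\top)H(I-VV^\top)$. Then $\|G+H^\perp\|_{(N)}=\|G\|_{(N)}+\|H^\perp\|_{(N)}$ and $\operatorname{rank}(H-H^\perp)\le2r$. Therefore
$$
\|H\|_{(N)}+\|G\|_{(N)}-\|\widehat G\|_{(N)}\le2\|H-H^\perp\|_{(N)}\le\sqrt{8r}\,\|H\|_{(F)} .
$$
Also, $\zeta\|H\|_{(mix)}\le\zeta^2/(2\lambda_2)+\lambda_2\|G\|_{(mix)}^2+\lambda_2\|\widehat G\|_{(mix)}^2$. The hypothesis now gives
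$$
\|H\|_{(F)}^2\le(\sqrt{8r}\lambda_1+\zeta')\|H\|_{(F)}+\zeta^2/(2\lambda_2)+2\lambda_2\|G\|_{(mix)}^2 .
$$
The conclusion follows because $x^2\le bx+b'$ implies $x^2\le b^2+2b'$. $\square$

**Proof of Lemma 2(i).** Let $X=\sum_i\epsilon_i\xi_iE_{\omega_i}$, with independent random signs $\epsilon_i$. Conditionally on all $(\omega_i,\xi_i)$, the entries of $X$ are independent and centered. Their variances $v_{jk}$ sum to $v=\sum_i\xi_i^2$. By symmetrization, it suffices to prove the conditional bound
$$
\mathbb E\max_{\|H\|_{(mix)}\le1}\langle X,H\rangle^2\le Cv. \tag{11}
$$

Let $\rho_j=\sum_kv_{jk}$ and $\gamma_k=\sum_jv_{jk}$, and discard the rows and columns where these vanish. Let $X'$ retain the entries of $X$ with $\rho_j\ge\gamma_k$, and denote its rows by $X'_j$. For $\|z\|_2\le1$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\|X'z\|_1\le\sum_j\Big(\sum_{k:\gamma_k\le\rho_j}v_{jk}z_k^2\Big)^{1/2}
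\le\Big(\sum_j\rho_j\Big)^{1/2}\Big(\sum_{j,k}\frac{v_{jk}z_k^2}{\gamma_k}\Big)^{1/2}\le\sqrt v .
$$
The rows $X'_j$ are independent. Symmetrization and the contraction principle [17, Lemma 6.3 and Theorem 4.12] give, with new signs $\epsilon'_j$,
$$
\mathbb E\sup_{\|z\|_2\le1}\big|\|X'z\|_1-\mathbb E\|X'z\|_1\big|^2\le16\,\mathbb E\Big\|\sum_j\epsilon'_jX'_j\Big\|_2^2\le16v .
$$
Thus $F=\sup_{\|z\|_2\le1}\|X'z\|_1=\max_{x_j=\pm1}\|X'^\top x\|_2$ satisfies $\mathbb EF^2\le25v$.

If $\|A\|_{2,\infty}\le1$, Grothendieck's inequality for $X'X'^\top$ gives $\|A^\top X'\|_{(F)}^2\le2F^2$. Since $\langle X',AB\rangle=\langle A^\top X',B\rangle$, we obtain $\langle X',H\rangle\le\sqrt2F\|H\|_{(R)}$. The same argument applies to $(X-X')^\top$ and $\|H^\top\|_{(R)}$. Adding the two bounds proves (11). $\square$

**Proof of Lemma 2(ii).** By scaling, take $\tau=1$. Put $X=pZ$. Let $s$ range over the powers of two in $[1,2d]$, and set $\ell_s=s\log(2ed/s)$. There are at most $e^{\ell_s}$ sets of at most $s$ rows, and likewise for columns. Moreover,
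$$
\ell_s\ge\max\{s,\log(2ed)\},\qquad\sum_s\ell_s/\sqrt s\le C\sqrt d. \tag{12}
$$

*Step 1: a good event.* We claim that, with probability at least $1-d^{-2}$, the following hold for all $s$ and all row and column sets $J_1,J_2$ of size at most $s$.

(a) $|x^\top Xz|\le C\ell_s\sqrt{p/s}$ whenever $x,z$ are supported on $J_1,J_2$ and lie in the Euclidean unit ball, one has sup norm at most $\sqrt p$, and the other has sup norm at most $\sqrt{2/s}$.

(b) $\sum_{J_1\times J_2}|X_{jk}|\le C\ell_s$ if $|J_1|\le1/p$.

For fixed $x,z$ as in (a) and integers $q\ge2$, the bound $\mathbb E(|\xi_i|^q\mid\omega_i)\le q!$ gives
$$
\sum_i\mathbb E|\xi_i\,x^\top E_{\omega_i}z|^q\le q!\,p\,(2p/s)^{(q-2)/2}.
$$
By Bernstein's inequality [1, Theorem 2.10], $|x^\top Xz|\le2\sqrt{pu}+u\sqrt{2p/s}$ with probability at least $1-2e^{-u}$.

Once the supports and the two sup norm bounds are fixed, $x$ and $z$ range over symmetric convex bodies of dimension at most $s$. Each body has a $1/4$-net in its own norm with at most $9^s$ points. The supremum of $|x^\top Xz|$ is at most twice its maximum over these nets. Take $u=C\ell_s$ with $C$ large. By (12), a union bound over the nets, the supports and $s$ proves (a) with failure probability at most $d^{-2}/2$.

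For (b), we have
$$
\mathbb E\exp\Big(\sum_i|\xi_i|1\{\omega_i\in J_1\times J_2\}\Big)\le\Big(1+\frac{|J_1||J_2|}{d_1d_2}\Big)^m\le e^{s}.
$$
Centering adds at most $p|J_1||J_2|\le s$ to the sum in (b). Markov's inequality and a union bound prove (b) with failure probability at most $d^{-2}/2$. Steps 2 and 3 take place on the event where (a) and (b) hold.

*Step 2: flat vectors.* Let $x,z$ lie in the Euclidean unit ball and have sup norm at most $\sqrt p$. Let $x^s$ retain the $s$ coordinates of $x$ of largest modulus, with $x^{1/2}=0$, and define $z^s$ likewise. Then
$$
x^\top Xz=\sum_s\Big\{(x^s)^\top X(z^s-z^{s/2})+(x^s-x^{s/2})^\top Xz^{s/2}\Big\}.
$$
The differences have sup norm at most $\sqrt{2/s}$. Hence (a) and (12) give $|x^\top Xz|\le C\sqrt{pd}$.

*Step 3: factorization.* Put $\bar X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Suppose $\Sigma\succeq0$, $\operatorname{tr}\Sigma\le1$ and $\max_j\Sigma_{jj}\le p$. Write $\Sigma$ as the Gram matrix of vectors $u_1,\dots,u_{d_1},v_1,\dots,v_{d_2}$. Grothendieck's inequality for the matrix $(X_{jk}\|u_j\|_2\|v_k\|_2)$, together with Step 2, gives
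$$
\langle\bar X,\Sigma\rangle\le\Lambda:=C\sqrt{pd}.
$$
The constraints on $\Sigma$ are strictly feasible. Semidefinite duality therefore provides $t_0,t_1,\dots,t_d\ge0$ with
$$
\bar X\preceq t_0I+\operatorname{diag}(t_1,\dots,t_d),\qquad t_0+p\sum_{j\ge1}t_j\le\Lambda .
$$
Set $w_j=(t_j/\Lambda)^{1/2}$ for $j\ge1$. Then $\|w\|_2^2\le1/p$ and $\bar X\preceq2\Lambda\operatorname{diag}(1\vee w_j)^2$. Consequently,
$$
X=2\Lambda D_1OD_2,\qquad\|O\|_{(S)}\le1,
$$
where $D_1,D_2$ are the row and column parts of $\operatorname{diag}(1\vee w_j)$.

Let $J_1,J_2$ be the sets of rows and columns with $w_j>1$. Each has at most $1/p$ elements. Split $\langle X,H\rangle$ into the four corresponding blocks.

- The block $J_1^c\times J_2^c$ contributes at most $2\Lambda\|H\|_{(N)}$.
- By (5), each of $J_1\times J_2^c$ and $J_1^c\times J_2$ contributes at most $2\Lambda\|w\|_2\|H\|_{(mix)}\le C\sqrt d\,\|H\|_{(mix)}$.
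- For $J_1\times J_2$, take $\alpha,\beta$ from (6), and order $J_1$ by decreasing $\alpha_j$ and $J_2$ by decreasing $\beta_k$. If the larger of the positions of $j$ and $k$ lies in $(s/2,s]$, then $|H_{jk}|\le\sqrt{2/s}\,\|H\|_{(mix)}$. By (b) and (12), this block contributes at most $C\sqrt d\,\|H\|_{(mix)}$.

Dividing by $p$ proves the inequality on the good event, where we set $\zeta_2=0$.

*Step 4: the remaining event.* Off the good event, set $\zeta_2=\|Z\|_{(F)}$. The matrix $X$ is a sum of $m$ iid centered terms whose norms have bounded fourth moments, so $\mathbb E\|X\|_{(F)}^4\le Cm^2$. The Cauchy–Schwarz inequality gives $\mathbb E\zeta_2^2\le Cm/(p^2d)\le Cd/p$. $\square$

**Proof of Theorem 1.** In this proof, $C$ does not depend on $c_0$. Let $UDV^\top$ be the compact SVD of $\Theta^\circ$, and define
$$
\Gamma=\Theta-\Theta^\circ,\qquad\Delta=\Theta-M,\qquad\delta=\|\Delta\|_{(F)}+\|\Gamma\|_{(F)},\qquad\eta^2=\delta^2+r\lambda_1^2 .
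$$
We have $W=\Theta+Z_1+Z_2$, where $Z_1$ and $Z_2$ are the matrices of Lemma 2 for $\xi_i=\Delta_{\omega_i}$ and $\xi_i=\varepsilon_i$, respectively. With $G=\mathcal L\Theta^\circ$ and $\widehat G=S(\mathcal LW;\lambda_1,\lambda_2)$,
$$
M^+-\Theta=\mathcal T(Z_1+Z_2)+(\widehat G-G)-\mathcal L\Gamma. \tag{13}
$$

*Step 1: the matrix $G$.* The condition on $m$ gives $\nu\ge\mu r/(d_1\wedge d_2)$. Thus $UU^\top$ is feasible in the subspace step. Since $\|M-\Theta^\circ\|_{(F)}\le\delta$,
$$
\|(I-P)M\|_{(F)}^2+\lambda_1^2\|P\|_{(F)}^2\le\eta^2, \tag{14}
$$
and the same holds for $Q$ and $M^\top$. It follows that $\|(I-P)\Theta^\circ\|_{(F)}$ and $\|\Theta^\circ(I-Q)\|_{(F)}$ are at most $2\eta$.

Since $P^2\preceq P$, we have $\|P\|_{2,\infty}\le\sqrt\nu$, and hence $\|(I-P)U\|_{2,\infty}\le2\sqrt\nu$. The factorization
$$
G=\{(I-P)U\}\{U^\top\Theta^\circ(I-Q)\}
$$
and its analogue for $G^\top$ show that
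$$
\operatorname{rank}(G)\le r,\qquad\|G\|_{(mix)}\le4\sqrt\nu\,\eta. \tag{15}
$$

*Step 2: the unshrunk part.* From $\mathcal TH=PH+(I-P)HQ$ we get
$$
\|\mathcal TE_{jk}\|_{(F)}^2\le2(P^2)_{jj}+2(Q^2)_{kk}\le4\nu .
$$
Since $\mathbb E(\varepsilon_i^2\mid\omega_i)\le8\sigma^2$, independence, (7) and (14) give
$$
\begin{aligned}
\mathbb E\|\mathcal T(Z_1+Z_2)\|_{(F)}^2
&\le p^{-1}\sum_\omega(\Delta_\omega^2+8\sigma^2)\|\mathcal TE_\omega\|_{(F)}^2\\
&\le\frac{4\nu\delta^2}p+\frac{16\sigma^2d}p\max\{\|P\|_{(F)}^2,\|Q\|_{(F)}^2\}\le\frac{20\eta^2}{c_0^2}.
\end{aligned} \tag{16}
$$

*Step 3: the penalized part.* The map $\mathcal L$ is self-adjoint and contracts the nuclear and Frobenius norms. By (5) and $\|PH\|_{(R)}\le\sqrt\nu\|H\|_{(F)}$, together with the transposed bounds,
$$
\|\mathcal LH\|_{(mix)}\le\|H\|_{(mix)}+\sqrt\nu\|H\|_{(F)} .
$$
Now $\langle\mathcal LW-G,H\rangle=\langle Z_1+Z_2+\Gamma,\mathcal LH\rangle$. Apply Lemma 2(i) to $Z_1$, and Lemma 2(ii) to $Z_2$ with $\tau=2\sigma$. (If $\sigma=0$, then $Z_2=0$ and we take $\zeta_2=0$.) For large $c_0$, the hypothesis of Lemma 1 holds for $\mathcal LW$ and $G$ with
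$$
\zeta=\zeta_1+C\sigma\sqrt d/p,\qquad\zeta'=\sqrt\nu\,\zeta+\zeta_2+\|\Gamma\|_{(F)} .
$$
Here $\mathbb E\zeta^2\le C(\delta^2+\sigma^2d/p)/p\le C\eta^2/p$ and $\mathbb E\zeta_2^2\le C\lambda_1^2$. By (7), $1/(p\lambda_2)=\lambda_2\nu=1/c_0$ and $\nu/p=1/c_0^2$. Lemma 1 and (15) therefore yield
$$
\mathbb E\|\widehat G-G\|_{(F)}^2\le C\big(\eta^2/c_0+r\lambda_1^2+\|\Gamma\|_{(F)}^2\big).
$$
By (13) and (16), a bound of the same form holds for $\mathbb E\|M^+-\Theta\|_{(F)}^2$. Finally, $\eta^2\le2\|\Delta\|_{(F)}^2+2\|\Gamma\|_{(F)}^2+r\lambda_1^2$. Choosing $c_0\ge1000C$ completes the proof. $\square$

## 5 Proofs of Theorems 2, 3 and 4

**Proof of Theorem 2.** (i) The case $K=0$ is trivial. For $K\ge1$, (8) gives
$$
m_k\ge\max\{n/(4K),\ 2^{k-K-3}n\}.
$$
Thus Theorem 1 applies to each batch, conditionally on the earlier ones, already when $n\ge4c_0^2K\mu rd$. Iterating it gives
$$
\mathbb E\|M_K-\Theta\|_{(F)}^2\le500^{-K}\|M_0-\Theta\|_{(F)}^2+C\sum_{j\ge0}500^{-j}\Big(\frac{2^{j+3}\sigma^2rd}{\pi_0}+\|\Theta-\Theta^\circ\|_{(F)}^2\Big),
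$$
which proves (i).

(ii) The factorization $\Theta=(UD)V^\top$ and its transposed analogue give $\|\Theta\|_{(mix)}^2\le a^2rd$. By convexity of the exponential, $\xi_i=y_i$ satisfies the condition of Lemma 2(ii) with $\tau=2(\sigma+a)$. Lemma 1 with $G=\Theta$ then shows that (9) satisfies
$$
\mathbb E\|M_0-\Theta\|_{(F)}^2\le C(\sigma^2+a^2)rd/\pi_0 .
$$
This settles $K=0$. For $K\ge1$, the remaining sample has size $\lfloor n/2\rfloor\ge n/3\ge4c_0^2K\mu rd$. Apply the argument for (i) to it, conditionally on $M_0$. $\square$

**Proof of Theorem 3.** The zero estimator has risk at most $a^2$ on both classes. The other terms in the upper bounds follow from Theorem 2 with $K=\lfloor n/(C_1\mu rd)\rfloor$. Use part (ii) for $R_\infty$, and part (i) with $M_0=0$ for $R_F$.

For the lower bounds we adapt the missed-block construction of [3]. Assume $d_1\ge d_2$ by symmetry. Put $\ell_-=\lceil d_2/(\mu r)\rceil$ and $\ell_+=\lfloor d_2/r\rfloor$. The conditions on $\mu$ imply
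$$
\ell_-\le\frac{2d_2}{\mu r}\le\frac{d_2}{2r}\le\ell_+,\qquad\pi_0\ell_-\le\frac{4n}{\mu rd}. \tag{17}
$$
Fix an integer $\ell\in[\ell_-,\ell_+]$, an amplitude $b>0$, and $r$ disjoint groups of $\ell$ columns. Let $h=\lceil d_1/2\rceil\ge r$. Define $B\in\mathbb R^{d_1\times r}$ by
$$
B_{jg}=\cos\{\pi(j-1/2)(g-1)/h\}\qquad\text{for }j\le h,
$$
and let its other entries be independent random signs. Set $\Theta_{jk}=bB_{jg}$ when column $k$ is in group $g$, and $\Theta_{jk}=0$ outside the groups.

The cosine columns are orthogonal and have squared norms at least $h/2$. Hence $B^\top B\succeq(d_1/4)I$. For every choice of signs, $\Theta$ therefore has rank $r$, with $(UU^\top)_{jj}\le4r/d_1$ and $(VV^\top)_{kk}\le1/\ell$. Thus
$$
\Theta\in\mathscr M(r,\mu),\qquad\|\Theta\|_\infty\le b,\qquad\|\Theta\|_{(F)}^2\le d_1r\ell b^2 .
$$

There are at least $rd_1/3$ random signs, and each determines $\ell$ entries. Each sign is observed $T$ times, where $T\sim\operatorname{Bin}(n,\ell/(d_1d_2))$. The signs are independent under the posterior. Let $\phi(T)$ be the least mean squared error for estimating one sign from its $T$ observations. The normalized Bayes risk is then at least
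$$
\frac{r\ell b^2}{3d_2}\,\mathbb E\phi(T). \tag{18}
$$
Since $\phi(0)=1$ and $\ell/(d_1d_2)\le1/4$, we have $\mathbb E\phi(T)\ge\mathbb P(T=0)\ge e^{-2\pi_0\ell}$. For $\sigma>0$, a sufficient statistic for the sign is distributed as $N(\pm b\sqrt T/\sigma,1)$. Hence $\phi(T)\ge c$ whenever $Tb^2\le2\sigma^2$. We use (18) in three ways.

*The noise term.* For $\sigma>0$, take $\ell=\ell_+$ and $b^2=\min(a^2,\sigma^2rd_1/n)$. Then $b^2\mathbb ET\le\sigma^2$, so $Tb^2\le2\sigma^2$ with probability at least $1/2$. This gives
$$
R_F\ge R_\infty\ge c\min(a^2,\sigma^2rd/n), \tag{19}
$$
which is trivial for $\sigma=0$.

*The Frobenius class.* Take $\ell=\ell_-$ and $b^2=a^2d_2/(r\ell)$. By (17), $R_F\ge(a^2/3)e^{-8n/(\mu rd)}$. With (19), this proves $R_F\ge c\psi_F(8)$.

*The bounded class.* Take $b=a$ and $\ell=\min(\ell_+,\ell_-+\lfloor1/\pi_0\rfloor)$. Then $\pi_0\ell\le\pi_0\ell_-+1$ and $r\ell/d_2\ge\min(1,rd/n)/2$. Therefore
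$$
R_\infty\ge ca^2\min(1,rd/n)\,e^{-8n/(\mu rd)} .
$$
If $n\le rd$, this is at least a constant times $a^2$. If $n>rd$, combine it with (19). In both cases $R_\infty\ge c\psi_\infty(8)$. $\square$

**Proof of Theorem 4.** (i) Let $\delta_k=\|M_k-\Theta\|_{(F)}$ and $b=CK\sigma^2rd/\pi_0+e^{-K}\delta_0^2$. For large $C$, Theorem 1 gives
$$
\mathbb E(\delta_k^2\mid\text{earlier batches})\le(\delta_{k-1}^2+b)/500 .
$$
If $b=0$, all iterates equal $\Theta$ almost surely. Otherwise put $F_k=\max(1,\delta_k^2/b)$ and $\chi_k=1\{\delta_k^2>b\}$. Since $250^{\chi_k}F_k\le1+250\delta_k^2/b$,
$$
\mathbb E(250^{\chi_k}F_k\mid\text{earlier batches})\le2F_{k-1}.
$$
It follows that $\mathbb E\,250^{\sum_k\chi_k}\le2^KF_0\le(2e)^K$. By Markov's inequality,
$$
\mathbb P\Big(\sum_{k=1}^K\chi_k\ge K/2\Big)\le(2e/\sqrt{250})^K\le e^{-K}.
$$
Outside this event, more than half of the iterates are within $\sqrt b$ of $\Theta$. The ball defining $\widetilde\Theta$ then has radius at most $2\sqrt b$ and contains one of these iterates. Thus $\|\widetilde\Theta-\Theta\|_{(F)}^2\le9b$.

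(ii) We use the following result of [24]; see Lemma 5, display (5) and the proof of Lemma 4 there. Consider a fixed nonzero $d\times d$ matrix with singular vectors $U,V$ such that $\|U\|_{2,\infty}^2\vee\|V\|_{2,\infty}^2\le\nu_0\le1$. Write $H^\perp=(I-UU^\top)H(I-VV^\top)$. Draw $m'=\lceil C\nu_0d^2\log(2d)\rceil$ positions independently and uniformly. Then, with probability at least $1-d^{-3}/2$:

- $(d^2/m')\sum_{i\le m'}H_{\omega_i}^2\ge\|H\|_{(F)}^2/2$ for every $H$ with $H^\perp=0$;
- some $Y$ supported on the sample satisfies $Y-Y^\perp=UV^\top$ and $\|Y^\perp\|_{(S)}\le1/2$.

Apply this to $\Theta$ padded with zeros, with $\nu_0=\min\{1,\mu r/(d_1\wedge d_2)\}$. Let $H$ vanish on the sample. The first property, applied to $H-H^\perp$, gives $\|H-H^\perp\|_{(F)}^2\le2d^2\|H^\perp\|_{(F)}^2$. The second property and the subgradient inequality give $\|\Theta+H\|_{(N)}-\|\Theta\|_{(N)}\ge\|H^\perp\|_{(N)}/2$. Therefore
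$$
\|H\|_{(F)}\le4d\big(\|\Theta+H\|_{(N)}-\|\Theta\|_{(N)}\big) \tag{20}
$$
for all $H\in\mathbb R^{d_1\times d_2}$ that vanish on the sample. If $\Theta=0$, this property holds trivially.

Let $f(t)$ be the probability that this property fails for $t$ uniform draws from $\Omega^*$. The function $f$ is nonincreasing. If $T'$ of the $m'$ draws fall in $\Omega^*$, then $\mathbb Ef(T')\le d^{-3}/2$ and $\mathbb ET'\le C\mu rd\log d$. The condition on $n$ ensures $m=\lceil n/2\rceil\ge2\mathbb ET'$. Hence $\mathbb P(T'\le m)\ge1/2$, and so $f(m)\le d^{-3}$.

Let $\Xi$ contain the average error at each entry seen in the first $m$ observations, and zero elsewhere. Write $M_0=\Theta+\Xi+H$, where $H$ vanishes on these entries. Since $\Theta+\Xi$ is feasible,
$$
\|\Theta+H\|_{(N)}\le\|M_0\|_{(N)}+\|\Xi\|_{(N)}\le\|\Theta\|_{(N)}+2\|\Xi\|_{(N)} .
$$
Thus (20) implies $\|M_0-\Theta\|_{(F)}\le9d^{3/2}\|\Xi\|_{(F)}$.

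The multiplicity $T$ of an entry is binomial and satisfies $\mathbb E(T+1)^{-1}\le d_1d_2/m$. Consequently, $\mathbb E\|\Xi\|_{(F)}^2\le C\sigma^2d^2/\pi_0$. By Markov's inequality,
$$
\|M_0-\Theta\|_{(F)}^2\le C\sigma^2d^9/\pi_0
$$
with probability at least $1-d^{-3}-d^{-4}$. Now apply (i) to the remaining observations, conditionally on $M_0$. Since $e^{-K}\le d^{-8}$, the stated bound follows, with failure probability at most $d^{-3}+d^{-4}+d^{-8}\le d^{-2}$. $\square$

## References

[1] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[2] E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

[3] E. J. Candès and T. Tao. The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inform. Theory*, 2010.

[4] Y. Chen, Y. Chi, J. Fan, C. Ma and Y. Yan. Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM J. Optim.*, 2020.

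[5] L. Ding and Y. Chen. Leave-one-out approach for matrix completion: primal and dual analysis. *IEEE Trans. Inform. Theory*, 2020.

[6] U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures Algorithms*, 2005.

[7] R. Foygel, N. Srebro and R. Salakhutdinov. Matrix reconstruction with the local max norm. arXiv:1210.5196, 2012.

[8] D. Gamarnik, Q. Li and H. Zhang. Matrix completion from $O(n)$ samples in linear time. arXiv:1702.02267, 2017.

[9] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, 2011.

[10] M. Hardt and M. Wootters. Fast matrix completion without the condition number. arXiv:1407.4070, 2014.

[11] E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

[12] J. A. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. arXiv:2308.03661, 2023.

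[13] R. H. Keshavan, A. Montanari and S. Oh. Matrix completion from noisy entries. *J. Mach. Learn. Res.*, 2010.

[14] O. Klopp. Matrix completion by singular value thresholding: sharp bounds. arXiv:1502.00146, 2015.

[15] V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 2011.

[16] C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. *Random Structures Algorithms*, 2017.

[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[18] K. Lee, R. S. Srinivasa, M. Junge and J. Romberg. Approximately low-rank recovery from noisy and local measurements by convex program. arXiv:2110.15205, 2021.

[19] D. Liu and H. Weng. Sharp bounds for multiple models in matrix completion. arXiv:2411.13199, 2024.

[20] S. Negahban and M. J. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *J. Mach. Learn. Res.*, 2012.

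[21] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[22] E. Rebrova and R. Vershynin. Norms of random matrices: local and global problems. *Adv. Math.*, 2018.

[23] T. Sun and C.-H. Zhang. Calibrated elastic regularization in matrix completion. arXiv:1211.2264, 2012.

[24] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
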